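# Regularity along optimal trajectories and the rate of vanishing viscosity for a Mayer problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vanishing viscosity approximation of the value function $V$ of a Mayer problem with compact control set, convex velocity sets, dynamics of class $C^{1,1}$ in the state, and a Lipschitz semiconcave final cost. We prove that the error at a point is determined, up to logarithmic corrections, by the regularity of $V$ along the optimal and nearly optimal trajectories issuing from that point. The error is $o(\sqrt\varepsilon)$ if and only if $V$ is differentiable at the interior points of all these optimal trajectories. Suppose next that the final cost is $C^{1,1}$, and that the optimal extremals stay in a region where the Hamiltonian is smooth and $k$ derivatives of the trajectory determine the direction of the costate in a nondegenerate way. We then obtain the sharp rates $\varepsilon|\log\varepsilon|$ for $k=1$ and $\varepsilon^{(2k-1)/(4k-3)}$ for $k\ge2$. For bounded dynamics the same upper bounds hold for upwind and semi-Lagrangian schemes.

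## 1. Introduction

Given a compact set $U\subset\mathbb R^m$ and a point $(t,x)\in[0,T]\times\mathbb R^n$, the Mayer problem is to

$$(\mathbf M)\qquad \text{minimize } g(y(T))$$

among the solutions of

$$y'(s)=f(y(s),u(s)),\qquad u(s)\in U,\qquad y(t)=x. \tag{1.1}$$

The minimal cost $V(t,x)$ is the viscosity solution, for $\varepsilon=0$, of

$$-\partial_tV^\varepsilon+H(x,\nabla V^\varepsilon)=\varepsilon\Delta V^\varepsilon,\qquad V^\varepsilon(T,\cdot)=g, \tag{1.2}$$

where $H(x,p)=\max_{u\in U}\,(-p\cdot f(x,u))$.

In the calculus of variations the value function is differentiable at the interior points of every minimizer. For $(\mathbf M)$ this can fail, because $H(x,\cdot)$ is linear on rays. Sinestrari [20] proved that it holds when the sets $f(x,U)$ have smooth boundary, $H$ is $C^{1,1}$ for $p\neq0$, $g$ is semiconcave and differentiable, and zero is not a reachable gradient of $V$ at the initial point. He also showed that the differentiability of $g$ and the condition at the initial point are needed.

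The purpose of this paper is to show that this property, together with its quantitative forms, decides how fast $V^\varepsilon$ converges to $V$.

The general estimate is $|V^\varepsilon-V|\le C\sqrt\varepsilon$ [9, 10], and semiconcavity gives $V^\varepsilon\le V+C\varepsilon$ [16]. In regions where $V$ is smooth and covered by characteristics, there are expansions in powers of $\varepsilon$ [11, 12]. First order estimates in $L^1$ are known for smooth convex Hamiltonians under various hypotheses [2, 3, 15]. For uniformly convex Hamiltonians the optimal uniform rate is $\varepsilon|\log\varepsilon|$. This was proved by Chaintron and Daudin [7] and by Cirant and Goffi [8], after the one-dimensional quadratic case in [17]. These uniform results rest on a strict convexity which the Hamiltonian of $(\mathbf M)$ does not have. They also leave open how the error depends on the singularities of a given solution, a question raised in [7, Sect. 1.4].

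Our first results need no smoothness or strict convexity of $H$. We assume that $f$ is $C^{1,1}$ in $x$ with global bounds, that $f(x,U)$ is convex, and that $g$ is Lipschitz and semiconcave. Let $\omega(t,x;r)$ be the largest amount by which the minimum of $V(s,\cdot)$ over the set reachable from $(t,x)$ decreases when $V(s,\cdot)$ is mollified at a scale not exceeding $r\sqrt{s-t}$. This quantity involves only the deterministic problem. Theorem 3.4 states that

$$\omega(t,x;c\sqrt\varepsilon)-C\varepsilon\le (V-V^\varepsilon)(t,x)\le\omega(t,x;C\sqrt\varepsilon\,|\log\varepsilon|)+C\varepsilon|\log\varepsilon| .$$

This identifies the exponent of convergence, up to order one, at every point, although it does not identify logarithmic factors. In Theorem 3.5 we prove that $(V-V^\varepsilon)(t,x)/\sqrt\varepsilon$ always has a limit, and that *the limit is zero exactly when $V$ is differentiable along all optimal trajectories from $(t,x)$*, endpoints excluded. Differentiability at $(t,x)$ itself is not required. The distinction is analogous to the one between shocks and contact discontinuities for conservation laws.

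In Section 4 we take $g$ of class $C^{1,1}$. We assume that the optimal extremals lie in a region where $H$ is smooth and where the direction of the costate is determined, in a nondegenerate way, by the first $k$ derivatives of the trajectory. We prove a second order version of the theorem of [20], which allows $f(x,U)$ to have empty interior, and deduce the rates

$$\varepsilon|\log\varepsilon|\quad(k=1),\qquad\qquad \varepsilon^{\frac{2k-1}{4k-3}}\quad(k\ge2).$$

Examples show that each of them is attained. The case $k=1$ contains the level set equation of front propagation, at the points which are nondegenerate in the sense of [20]. The case $k=2$, with rate $\varepsilon^{3/5}$, contains its analogue for contact sub-Riemannian structures. In Section 5 we extend the upper estimates to Markov chain discretizations, for bounded $f$.

The main step is to replace the Brownian noise by jumps at the times $t+2^{-j}(T-t)$, at a cost $O(\varepsilon)$. Each jump is then compared with a Gaussian vector in the convex order, a classical device (see [13]). In Section 4 we use the idea of [20] that the final condition fixes the length of a costate once its direction is known.

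## 2. Preliminaries

Throughout the paper $f:\mathbb R^n\times U\to\mathbb R^n$ is continuous, and the following holds for some $K>0$.

**(H1)**

(i) $f_x$ exists and is continuous, $|f_x|\le K$, and $f_x(\cdot,u)$ is $K$-Lipschitz for every $u$;

(ii) $f(x,U)$ is convex for every $x$;

(iii) $g$ is $K$-Lipschitz and $g-\frac K2|\cdot|^2$ is concave.

Condition (ii) can always be arranged by relaxation, which does not change $H$. A running cost with the regularity in (i) can be included as an additional state variable, in which $V$ and $V^\varepsilon$ are affine.

We take $0<\varepsilon\le1/2$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $n,K,T$. We write $\nabla^+V(s,x)$ for the superdifferential of $V(s,\cdot)$ at $x$. The set $D^*V$ of reachable gradients consists of the limits of gradients of $V$ at nearby points of differentiability.

The next statement collects known facts; see [4], [6, Ch. 7] and [20, Sect. 2].

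**Theorem 2.1.** *Assume (H1).*

(i) *$V$ is locally Lipschitz. There is $L=L(K,T)\ge1$ such that $V(s,\cdot)$ is $L$-Lipschitz and $V(s,\cdot)-\frac L2|\cdot|^2$ is concave for every $s$.*

(ii) *The trajectories issuing from a compact set of initial points form a compact family, and optimal trajectories exist. The function $V$ is nondecreasing along trajectories, and is constant precisely along the optimal ones.*

(iii) *Let $(u,y)$ be optimal and let $g$ be differentiable at $y(T)$. The dual arc $p$, defined by $p'=-f_x^T(y,u)p$ and $p(T)=Dg(y(T))$, satisfies $-p\cdot f(y,u)=H(y,p)$ a.e. and $p(s)\in\nabla^+V(s,y(s))$ for all $s$.*

(iv) *If $y$ is optimal on $[t,T]$ and $t<s<T$, then $V$ is differentiable at $(s,y(s))$ if and only if $V(s,\cdot)$ is differentiable at $y(s)$.*

In particular,

$$V(s,x+w)\le V(s,x)+p\cdot w+\tfrac L2|w|^2\qquad\text{for } p\in\nabla^+V(s,x). \tag{2.1}$$

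For $Q\subset[0,T]\times\mathbb R^n$, let $Q^*$ be the union of the graphs of the optimal trajectories issuing from $Q$. Neighbourhoods and open sets are understood relative to $[0,T]\times\mathbb R^n$.

**Lemma 2.2.** *If $Q$ is compact, so is $Q^*$. For every neighbourhood $\mathcal N$ of $Q^*$ there is $\theta>0$ with the following property. If $y$ is a trajectory from $(t,x)\in Q$, $V(s,y(s))\le V(t,x)+\theta$ and $|w|\le\theta$, then $(s,y(s)+w)\in\mathcal N$.*

*Proof.* The first assertion follows from Theorem 2.1(ii). If the second failed, letting $\theta\to0$ we would find a trajectory from some $(t,x)\in Q$ with $V(s,y(s))=V(t,x)$ and $(s,y(s))$ outside the interior of $\mathcal N$. Continuing it optimally after time $s$ gives an optimal trajectory. Hence $(s,y(s))\in Q^*$, a contradiction. □

Let $y$ solve (1.1), and let $M'=f_x(y,u)M$ with $M(t)=I$. Then $|M(s)M(\sigma)^{-1}|\le e^{KT}$ for all $s,\sigma$. For a bounded measurable $w:[t,T]\to\mathbb R^n$, with supremum norm $\|w\|$, define $Y^w$ and $\zeta^w$ by

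$$Y^w(s)=x+\int_t^sf(Y^w,u)\,d\sigma+w(s),\qquad \zeta^w(s)=\int_t^sf_x(y,u)\zeta^w\,d\sigma+w(s).$$

**Lemma 2.3.** *For all $w,\tilde w$,*

$$\|Y^{w+\tilde w}-Y^w\|\le C\|\tilde w\|,\qquad \|Y^w-y-\zeta^w\|\le C\|w\|^2,\qquad \|Y^{w+\tilde w}+Y^{w-\tilde w}-2Y^w\|\le C\|\tilde w\|^2 .$$

*Proof.* The first estimate is Gronwall's inequality. For the other two, expand $f(\cdot,u)$ to first order at $y$ and at $Y^w$ respectively. The remainders are quadratic by (H1) and the first estimate, and Gronwall's inequality applies again. □

If $w$ consists of finitely many jumps $z_j$ at times $s_j$, then

$$\zeta^w(T)=\sum_jM(T)M(s_j)^{-1}z_j. \tag{2.2}$$

Let $B$ be an $n$-dimensional Brownian motion with $B(t)=0$. The viscosity solution of (1.2) is

$$V^\varepsilon(t,x)=\inf_u\mathbb E\,g(X(T)),\qquad X=Y^{\sqrt{2\varepsilon}B},$$

the infimum being over progressively measurable controls. This function is continuous and obeys the dynamic programming principle [21, Ch. 4]. For such controls $M$ is adapted and Lipschitz in time, and integration by parts gives

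$$\zeta(s):=\zeta^{\sqrt{2\varepsilon}B}(s)=\sqrt{2\varepsilon}\,M(s)\int_t^sM^{-1}dB,\qquad \mathbb E\|X-y-\zeta\|\le C\varepsilon. \tag{2.3}$$

We denote by $G$ a standard Gaussian vector in $\mathbb R^n$. For integrable random vectors, $Z\preceq Z'$ means that $\mathbb E\psi(Z)\le\mathbb E\psi(Z')$ for every convex $\psi:\mathbb R^n\to\mathbb R$.

## 3. The viscous error at a point

Let $R(t,x;s)$ be the compact set of points reachable at time $s$ from $(t,x)$, and put $V_\rho(s,y)=\mathbb E\,V(s,y+\rho G)$.

**Definition 3.1.** For $t<s\le T$ and $\rho,r\ge0$ we set

$$\delta(t,x;s,\rho)=V(t,x)-\min_{y\in R(t,x;s)}V_\rho(s,y),$$

$$\omega(t,x;r)=\sup\{\delta(t,x;s,\rho):\ t<s\le T,\ 0\le\rho\le r\sqrt{s-t}\}.$$

The minimum of $V(s,\cdot)$ on $R(t,x;s)$ is $V(t,x)$. Hence $\omega\ge0$ and, by Theorem 2.1(i),

$$-C\rho^2\le\delta(t,x;s,\rho)\le C\rho. \tag{3.1}$$

Moreover, the minimum defining $\delta$ is attained at points where $V(s,y)\le V(t,x)+C\rho$. Thus $\delta$ measures the concavity of $V$ along nearly optimal trajectories.

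We need two lemmas. The first inequality of the first lemma is classical.

**Lemma 3.2.** *We have $V^\varepsilon\le V+C\varepsilon$. If $t<s\le T$ and $\rho\le e^{-KT}\sqrt{\varepsilon(s-t)}$, then*

$$(V-V^\varepsilon)(t,x)\ge\delta(t,x;s,\rho)-C\varepsilon .$$

*Proof.* Use a deterministic control on $[t,s]$. By (2.3), $\zeta(s)$ is a centered Gaussian vector with covariance between $\rho^2I$ and $C\varepsilon I$. It therefore has the law of $\rho G+G'$, where $G'$ is centered, independent of $G$, and $\mathbb E|G'|^2\le C\varepsilon$. From (2.1) and (2.3),

$$\mathbb E\,V(s,X(s))\le V_\rho(s,y(s))+C\varepsilon .$$

Taking $s=T$, $\rho=0$ and an optimal control proves the first assertion. Dynamic programming then gives

$$V^\varepsilon(t,x)\le\mathbb E\,V^\varepsilon(s,X(s))\le V_\rho(s,y(s))+C\varepsilon ,$$

and we minimize over $y(s)$. □

For the opposite estimate fix $(t,x)$ with $t<T$, and set

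$$N=\lceil\log_2(1/\varepsilon)\rceil,\qquad \tau_j=2^{-j}(T-t),\qquad s_j=t+\tau_j,\qquad \rho_j=C_0\sqrt{\varepsilon\tau_j},$$

where $C_0=\sqrt2\,e^{KT}$. Note that $s_j$ decreases as $j$ increases, and that $\sum_j\rho_j\le C\sqrt\varepsilon$.

**Lemma 3.3.** *There are a random control $u$, $\sigma$-algebras $\mathcal F_N\subset\dots\subset\mathcal F_1$ and random vectors $Z_1,\dots,Z_N$ such that:*

(a) *the restriction of $u$ to $[t,s_j]$ and the vectors $Z_i$ with $i>j$ are $\mathcal F_j$-measurable;*

(b) *conditionally on $\mathcal F_j$, we have $Z_j\preceq\rho_jG$;*

(c) *if $y$ solves (1.1) with the control $u$, and $A_j=M(T)M(s_j)^{-1}$, then*

$$\mathbb E\,g\Big(y(T)+\sum_{j=1}^NA_jZ_j\Big)\le V^\varepsilon(t,x)+C\varepsilon .$$

*Proof.* Choose $u$ with $\mathbb Eg(X(T))\le V^\varepsilon(t,x)+\varepsilon$. Let $\mathcal F_j$ be generated by $B$ up to time $s_j$, and put

$$Z_j=\sqrt{2\varepsilon}\int_{s_j}^{s_{j-1}}M(s_j)M(\sigma)^{-1}\,dB(\sigma).$$

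Property (a) is clear. The difference $\zeta(T)-\sum A_jZ_j$ involves only the noise on $[t,s_N]$, so its expected norm is at most $C\sqrt{\varepsilon\tau_N}\le C\varepsilon$. Now (c) follows from (2.3).

Let $S_j$ be the quadratic variation matrix of the integral $Z_j$. Then $S_j\le\rho_j^2I$. Take $G$ independent of $B$ and set $\tilde Z=Z_j+(\rho_j^2I-S_j)^{1/2}G$. For $q\in\mathbb R^n$,

$$\mathbb E[e^{iq\cdot\tilde Z}\mid\mathcal F_j]=e^{-\rho_j^2|q|^2/2}\;\mathbb E[e^{iq\cdot Z_j+q\cdot S_jq/2}\mid\mathcal F_j]=e^{-\rho_j^2|q|^2/2},$$

since the exponential martingale is bounded. So $\tilde Z$ has the conditional law of $\rho_jG$. As $Z_j=\mathbb E[\tilde Z\mid B]$, Jensen's inequality gives (b). □

Property (b) implies $\mathbb E|Z_j|^2\le n\rho_j^2$. Hence, by Minkowski's inequality,

$$\mathbb E\Big(\sum_j|Z_j|\Big)^2\le C\varepsilon. \tag{3.2}$$

Let $\lambda>0$ and let $P$ be an $\mathcal F_j$-measurable random point. Applying (b) to the convex function $z\mapsto\frac L2|z/\lambda|^2-V(s_j,P+z/\lambda)$, we get

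$$\mathbb E[V(s_j,P+Z_j/\lambda)\mid\mathcal F_j]\ge V_{\rho_j/\lambda}(s_j,P)-C\rho_j^2/\lambda^2. \tag{3.3}$$

**Theorem 3.4.** *Assume (H1). For all $t<T$, $x\in\mathbb R^n$ and $0<\varepsilon\le1/2$,*

$$\omega(t,x;c\sqrt\varepsilon)-C\varepsilon\le(V-V^\varepsilon)(t,x)\le\omega(t,x;C\sqrt\varepsilon\,|\log\varepsilon|)+C\varepsilon|\log\varepsilon| .$$

*Consequently*

$$\sup\{\alpha\le1:\ (V-V^\varepsilon)(t,x)=O(\varepsilon^\alpha)\}=\sup\{\alpha\le1:\ \omega(t,x;r)=O(r^{2\alpha})\},$$

*where $\varepsilon\to0$ and $r\to0$.*

*Proof.* The left inequality is Lemma 3.2. For the right one, take positive numbers $\lambda_1,\dots,\lambda_N$ with sum one. We write $\sum A_jZ_j$ as a convex combination of the vectors $A_jZ_j/\lambda_j$. The semiconcavity of $g$ gives

$$g\Big(y(T)+\sum_jA_jZ_j\Big)\ge\sum_j\lambda_j\,g\big(y(T)+A_jZ_j/\lambda_j\big)-C\sum_j|Z_j|^2/\lambda_j .$$

Consider the trajectory with control $u$ starting from $(s_j,y(s_j)+Z_j/\lambda_j)$. By Lemma 2.3 and (2.2), its endpoint is within $C|Z_j|^2/\lambda_j^2$ of $y(T)+A_jZ_j/\lambda_j$. Therefore, for every realization,

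$$g\big(y(T)+A_jZ_j/\lambda_j\big)\ge V\big(s_j,y(s_j)+Z_j/\lambda_j\big)-C|Z_j|^2/\lambda_j^2 .$$

The point $y(s_j)$ is $\mathcal F_j$-measurable and belongs to $R(t,x;s_j)$. Taking expectations and using (3.3) and Lemma 3.3(c), we obtain

$$(V-V^\varepsilon)(t,x)\le\sum_{j=1}^N\lambda_j\,\delta(t,x;s_j,\rho_j/\lambda_j)+C\sum_{j=1}^N\rho_j^2/\lambda_j+C\varepsilon. \tag{3.4}$$

For $\lambda_j=1/N$ the right-hand side is at most $\omega(t,x;C_0N\sqrt\varepsilon)+CN\varepsilon$, and $N\le C|\log\varepsilon|$. The equality of the exponents follows from the two inequalities. □

At the order $\sqrt\varepsilon$ there is no logarithmic loss.

**Theorem 3.5.** *Assume (H1) and let $t<T$. The limit*

$$\kappa(t,x)=\lim_{\varepsilon\to0}\frac{V(t,x)-V^\varepsilon(t,x)}{\sqrt\varepsilon}$$

*exists in $[0,\infty[$. It vanishes if and only if $V$ is differentiable at $(s,y(s))$ for every optimal trajectory $y$ from $(t,x)$ and every $s\in\,]t,T[$. The convergence is uniform on compact sets where $\kappa=0$.*

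*Proof.* For $\eta\in\mathbb R$ let $v(\eta)=\inf_u\mathbb Eg(Y^{\eta B}(T))$. Then $v(0)=V(t,x)$ and $v(\sqrt{2\varepsilon})=V^\varepsilon(t,x)$. By Lemma 2.3 and (H1)(iii), the function $v(\eta)-C\eta^2$ is concave. So, for a suitable $C$, the quantity $(V-V^\varepsilon)/\sqrt\varepsilon+C\sqrt\varepsilon$ is nondecreasing in $\varepsilon$. The limit therefore exists, and it is nonnegative by Lemma 3.2. The last assertion follows from Dini's theorem.

Suppose that $V$ is not differentiable at an interior point $(s,y(s))$ of an optimal trajectory. By Theorem 2.1(iv) there are $p_1\ne p_2$ in $\nabla^+V(s,y(s))$. We have

$$\mathbb E\min\{p_1\cdot G,\ p_2\cdot G\}=-|p_1-p_2|/\sqrt{2\pi}. \tag{3.5}$$

Thus (2.1) gives $\delta(t,x;s,\rho)\ge c|p_1-p_2|\rho-C\rho^2$. Lemma 3.2 then yields $\kappa(t,x)\ge c|p_1-p_2|\sqrt{s-t}>0$.

Conversely, assume differentiability along all optimal trajectories. We claim that $\delta(t,x;s,\rho)=o(\rho)$ for each $s\in\,]t,T[$. Let $y_\rho$ attain the minimum in Definition 3.1, and suppose that $y_\rho\to\bar y$ along a sequence $\rho\to0$. Then $\bar y$ is reachable and $V(s,\bar y)=V(t,x)$, so $(s,\bar y)$ lies on an optimal trajectory.

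A semiconcave function is strictly differentiable wherever it is differentiable. Hence

$$\frac{V(s,y_\rho+\rho G)-V(s,y_\rho)}{\rho}\to\nabla V(s,\bar y)\cdot G,$$

and the quotient is bounded by $L|G|$. It follows that $V_\rho(s,y_\rho)=V(s,y_\rho)+o(\rho)\ge V(t,x)+o(\rho)$. Together with (3.1), this proves the claim.

Now take $\lambda_j$ proportional to $2^{-j/2}$ in (3.4). Then $r_\varepsilon=\rho_j/\lambda_j$ does not depend on $j$, and $r_\varepsilon\le C\sqrt\varepsilon$. Thus

$$\frac{(V-V^\varepsilon)(t,x)}{\sqrt\varepsilon}\le C\sum_{j\ge1}2^{-j/2}\,\frac{|\delta(t,x;s_j,r_\varepsilon)|}{r_\varepsilon}+C\sqrt\varepsilon .$$

The right-hand side tends to zero by the claim, (3.1) and dominated convergence. □

**Example 3.6.** Suppose that $g\in C^1$ and that, besides (H1), the system satisfies the assumptions of [20, Th. 3.5] or [20, Th. 3.8]. Then $V^\varepsilon-V=o(\sqrt\varepsilon)$ wherever $t<T$ and $0\notin D^*V(t,x)$.

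On the other hand, consider the system $y'=u\in[-1,1]$ with the final cost of [20, Ex. 3.7(ii)], which can be chosen of class $C^\infty$. There $T=2$, and $V(s,x)=\min\{0,s-2-x\}$ for $s\le1$. The singular line $x=s-2$ is an optimal trajectory, so $\kappa(0,-2)>0$. Hence the order $\sqrt\varepsilon$ is attained for $H(p)=|p|$ with a smooth final datum.

When $\delta$ can be estimated at all initial points near the optimal trajectories, it is better to treat the jumps one after another.

**Proposition 3.7.** *Assume (H1). Let $Q$ be compact and let $\mathcal N$ be a neighbourhood of $Q^*$. Suppose that $D\ge0$ satisfies $\delta(a,x';b,\rho)\le D(b-a,\rho)$ whenever $(a,x')\in\mathcal N$ and $a<b\le T$. Then, for $(t,x)\in Q$ with $t<T$,*

$$(V-V^\varepsilon)(t,x)\le\sum_{j=1}^ND(\tau_j/2,\rho_j)+C\varepsilon,$$

*where $C$ depends also on $f,g,Q$ and $\mathcal N$.*

*Proof.* Take $u,y,Z_j$ from Lemma 3.3. Let $Y$ be the right-continuous path which starts at $(t,x)$, follows the control $u$, and jumps by $Z_j$ at $s_j$ for $1\le j\le N$. By Lemma 2.3, (2.2), (3.2) and Lemma 3.3(c),

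$$\mathbb Eg(Y(T))\le V^\varepsilon(t,x)+C\varepsilon,\qquad \mathbb E\|Y-y\|\le C\sqrt\varepsilon .$$

Since $V^\varepsilon\le V+C\varepsilon$, the nonnegative variable $g(y(T))-V(t,x)$ has expectation at most $C\sqrt\varepsilon$. Lemma 2.2 and Markov's inequality show that the graph of $Y$ leaves $\mathcal N$ with probability at most $C\sqrt\varepsilon$.

The point $Y(s_j-)$ is $\mathcal F_j$-measurable, and it is reachable from $(s_{j+1},Y(s_{j+1}))$ in time $\tau_j/2$. We apply (3.3), and use (3.1) on the event that $Y$ leaves $\mathcal N$. This gives

$$\mathbb EV(s_j,Y(s_j))\ge\mathbb EV(s_{j+1},Y(s_{j+1}))-D(\tau_j/2,\rho_j)-C\sqrt\varepsilon\,\rho_j-C\rho_j^2 .$$

Now sum over $j=1,\dots,N$, and use $V(s_{N+1},Y(s_{N+1}))\ge V(t,x)$ and $g(Y(T))\ge V(s_1,Y(s_1))$. □

## 4. Sharp rates

We now estimate $\delta$ by means of the Hamiltonian system

$$\xi'=-H_p(\xi,\pi),\qquad \pi'=H_x(\xi,\pi). \tag{4.1}$$

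Let $k\ge1$ be an integer. Let $\Gamma\subset\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ be an open set which is invariant under multiplication of $p$ by positive numbers. We assume the following.

**(H2)**

(i) $g\in C^{1,1}_{loc}(\mathbb R^n)$ and $H\in C^{k+2}(\Gamma)$;

(ii) for every $x$, the map $p\mapsto(\xi'(0),\dots,\xi^{(k)}(0))$, where $(\xi,\pi)$ solves (4.1) with initial value $(x,p)$, is an injective immersion of $\{p:\ |p|=1,\ (x,p)\in\Gamma\}$.

By homogeneity, $\xi$ depends on $p$ only through its direction. So any other smooth normalization of $p$ may be used in (ii).

Let $E$ be the set of pairs $(t,w)$ such that the solution of (4.1) with value $(w,Dg(w))$ at time $T$ exists in $\Gamma$ on all of $[t,T]$. We define

$$\Omega=\{(t,x):\ (t,y(T))\in E\ \text{ for every optimal trajectory $y$ from }(t,x)\}.$$

The function $V$ may be singular at points of $\Omega$. In this section constants may depend on all the data and on the compact sets involved.

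**Example 4.1.** In both cases below, the coefficients are smooth with bounded first and second derivatives, and $U$ is the unit ball.

(i) Let $f(x,u)=A(x)u+b(x)$ with $A(x)$ invertible, and let $\Gamma=\{p\neq0\}$. The map $p\mapsto-H_p(x,p)$ is a diffeomorphism of the unit sphere onto $\partial f(x,U)$, so (H2)(ii) holds with $k=1$. Solutions of (4.1) never leave $\Gamma$. Hence $(t,x)\in\Omega$ exactly when no optimal trajectory ends at a critical point of $g$. For $t<T$ this is equivalent to $0\notin D^*V(t,x)$, by [20, Lem. 3.4 and Th. 4.2].

(ii) Let $f(x,u)=\sum u_if_i(x)$, with $f_1,\dots,f_m$ pointwise independent. Assume that, for each $u\ne0$, the fields $f_l$ and $[\sum u_if_i,f_l]$ span $\mathbb R^n$ everywhere. This holds for contact structures.

Put $P_l=p\cdot f_l(x)$ and $\Gamma=\{P\ne0\}$. Then $H=|P|$ is constant along (4.1). Normalize by $|P|=1$. The velocity $\xi'(0)$ determines $P$, and $\xi''(0)$ then determines the derivatives $P_l'=-p\cdot[\sum P_if_i,f_l]$. By the spanning assumption, $p$ is a smooth function of these data. So (H2)(ii) holds with $k=2$. A point belongs to $\Omega$ exactly when no optimal trajectory from it ends where all the derivatives $Dg\cdot f_l$ vanish.

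We set $e(x,p,u)=H(x,p)+p\cdot f(x,u)$, which is nonnegative. The next lemma makes the argument of [20, Th. 3.5] quantitative.

**Lemma 4.2.** *Assume (H1) and (H2). The set $\Omega$ is open. If $Q\subset\Omega$ is compact, then $Q^*\subset\Omega$, and the pairs $(y,p)$ formed by the optimal trajectories from $Q$ and their dual arcs stay in a compact subset of $\Gamma$. For two such pairs starting from $(b,x_1),(b,x_2)\in Q$,*

$$|p_1(b)-p_2(b)|\le C\Big(|x_1-x_2|+\Big|\frac{p_1(b)}{|p_1(b)|}-\frac{p_2(b)}{|p_2(b)|}\Big|\Big). \tag{4.2}$$

*Proof.* The set $E$ is open by continuous dependence. So $\Omega$ is open, by the compactness of optimal trajectories. An initial arc of an optimal trajectory, followed by any optimal continuation, is optimal; this gives $Q^*\subset\Omega$.

Along an optimal pair we have $e(y,p,u)=0$ a.e. As long as $(y,p)\in\Gamma$, the derivatives $e_x$ and $e_p$ therefore vanish, which means that $(y,p)$ solves (4.1). Going backward from $T$, we see that $(y,p)$ is the solution in the definition of $E$. The pairs $(t,y(T))$ arising from $Q$ form a compact subset of $E$, so these solutions stay in a compact subset of $\Gamma$.

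Let $q_i=p_i/|p_i(b)|$. The pairs $(y_i,q_i)$ also solve (4.1) in a fixed compact subset of $\Gamma$. By Gronwall's inequality, $|y_1(T)-y_2(T)|+|q_1(T)-q_2(T)|$ is bounded by the right-hand side of (4.2). Finally,

$$|p_i(b)|=|Dg(y_i(T))|/|q_i(T)|,$$

where $Dg$ is locally Lipschitz and $|q_i(T)|\ge e^{-KT}$. This proves (4.2). □

**Theorem 4.3.** *Assume (H1) and (H2), and let $Q\subset\Omega$ be compact. There is $C$ such that every trajectory $y$ from a point $(a,x)\in Q$, optimal or not, satisfies*

$$V(b,y(b)+z)+V(b,y(b)-z)-2V(a,x)\ge-\frac{C|z|^2}{(b-a)^{2k-1}} \tag{4.3}$$

*for all $b\in\,]a,T]$ and $z\in\mathbb R^n$. In particular, $V$ is differentiable at the interior points of the optimal trajectories issuing from $\Omega$.*

In contrast with the second order propagation results of [5], no regularity of $V$ at the initial point is assumed. The power $2k-1$ is the one which governs the cost of fast controls for linear systems [19].

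*Proof.* **Step 1: reduction.** Put $\bar x=y(b)$, and denote the left-hand side of (4.3) by $J$. Then

$$J\ge2\big(V(b,\bar x)-V(a,x)\big)-2L|z|\ge-2L|z| .$$

We may therefore assume that $|z|$ is smaller than any fixed constant, and that $V(b,\bar x)\le V(a,x)+L|z|$. By Lemma 2.2, the points $(b,\bar x\pm z)$ then lie in a fixed compact neighbourhood of $Q^*$ contained in $\Omega$.

Take optimal trajectories from these two points. Let $p_\pm$ be the values of their dual arcs at time $b$, and set

$$d=\Big|\frac{p_+}{|p_+|}-\frac{p_-}{|p_-|}\Big| .$$

By Lemma 4.2,

$$|p_+-p_-|\le C(d+|z|). \tag{4.4}$$

Since $|z|$ is small, the points $(\bar x,p_\pm)$ lie in a fixed compact subset of $\Gamma$. By (2.1), $V(b,\cdot)\le\psi_\pm$, where

$$\psi_\pm(w)=V(b,\bar x\pm z)\mp p_\pm\cdot z+L|z|^2+p_\pm\cdot(w-\bar x)+L|w-\bar x|^2 .$$

**Step 2: comparison of $y$ with two extremals.** The method of characteristics gives $C^2$ solutions of

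$$-\partial_s\varphi_\pm+H(w,\nabla\varphi_\pm)=0,\qquad \varphi_\pm(b,\cdot)=\psi_\pm,$$

on a cylinder $[b-\bar\tau,b]\times B(\bar x,\bar r)$. By compactness, $\bar\tau$, $\bar r$ and the bounds for the second derivatives can be taken uniform, and $(w,\nabla\varphi_\pm)$ stays in a fixed compact set $\Gamma_1\subset\Gamma$. We take $\bar\tau\le1$ so small that trajectories in this cylinder move by less than $\bar r/2$. Put $\tau=\min\{b-a,\bar\tau\}$ and $a'=b-\tau$.

The fields $F_\pm(s,w)=-H_p(w,\nabla\varphi_\pm(s,w))$ are uniformly Lipschitz and take values in $f(w,U)$. By Filippov's lemma their integral curves are admissible trajectories, and $\varphi_\pm$ is constant along them. Following the integral curve from $(a',y(a'))$ up to time $b$, we find

$$V(a,x)\le V(a',y(a'))\le\varphi_\pm(a',y(a')).$$

Consequently

$$\psi_\pm(\bar x)-V(a,x)\ge\varphi_\pm(b,y(b))-\varphi_\pm(a',y(a'))=\int_{a'}^be\big(y,\nabla\varphi_\pm(s,y),u\big)\,ds. \tag{4.5}$$

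For $(w,p)\in\Gamma_1$, the vector $v=e_p(w,p,u)=H_p(w,p)+f(w,u)$ is bounded. For a small fixed $\sigma>0$ we have

$$0\le e(w,p-\sigma v,u)\le e(w,p,u)-\sigma|v|^2+C\sigma^2|v|^2 .$$

Hence $e\ge c|v|^2$, and the integral in (4.5) is at least $c\int_{a'}^b|y'-F_\pm(s,y)|^2ds$.

Let $\xi_\pm$ be the integral curve of $F_\pm$ through $(b,\bar x)$. Gronwall's inequality gives

$$\int_{a'}^b|y'-\xi_\pm'|^2ds\le C\int_{a'}^b|y'-F_\pm(s,y)|^2ds .$$

Adding the two inequalities (4.5), we obtain

$$J-(p_+-p_-)\cdot z+2L|z|^2\ge c\int_{a'}^b|\xi_+'-\xi_-'|^2\,ds. \tag{4.6}$$

**Step 3: separation of the two extremals.** The curve $\xi_\pm$ is the first component of the solution of (4.1) with value $(\bar x,p_\pm/|p_\pm|)$ at time $b$. Put $v_l=\xi_+^{(l)}(b)-\xi_-^{(l)}(b)$. An injective immersion is bi-Lipschitz on compact sets, and here this holds uniformly in $\bar x$. So (H2)(ii) gives

$$\sum_{l=1}^k|v_l|^2\ge cd^2 .$$

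Since $H\in C^{k+2}(\Gamma)$, we also have $|\xi_+^{(k+1)}-\xi_-^{(k+1)}|\le Cd$ on $[a',b]$. Hence

$$\xi_+'(s)-\xi_-'(s)=\sum_{l=1}^kv_l\frac{(s-b)^{l-1}}{(l-1)!}+O(\tau^kd).$$

By scaling and the equivalence of norms on polynomials of degree less than $k$, the squared $L^2(a',b)$ norm of the sum is at least $c\sum_l\tau^{2l-1}|v_l|^2\ge c\tau^{2k-1}d^2$. That of the remainder is at most $C\tau^{2k+1}d^2$. After decreasing $\bar\tau$ if necessary, (4.4) and (4.6) give

$$J\ge c\tau^{2k-1}d^2-C|z|(d+|z|)\ge-C|z|^2/\tau^{2k-1}.$$

As $\tau\ge c(b-a)$, this is (4.3).

Finally, let $y$ be optimal, so that $V(a,x)=V(b,\bar x)$. For $p_1,p_2\in\nabla^+V(b,\bar x)$, inequalities (2.1) and (4.3) give $(p_1-p_2)\cdot z\ge-C'|z|^2$ for all $z$, with $C'$ depending on $b-a$. Hence $p_1=p_2$, and Theorem 2.1(iv) applies. □

**Theorem 4.4.** *Assume (H1) and (H2). On every compact subset of $\Omega$,*

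$$|V^\varepsilon-V|\le\begin{cases}C\varepsilon|\log\varepsilon|&\text{if }k=1,\\[2pt] C\varepsilon^{\frac{2k-1}{4k-3}}&\text{if }k\ge2.\end{cases}$$

*Proof.* Let $Q\subset\Omega$ be compact, and let $\mathcal N\subset\Omega$ be a compact neighbourhood of $Q^*$. Apply Theorem 4.3 on $\mathcal N$ with $z=\rho G$ and take expectations. Together with (3.1), this shows that Proposition 3.7 applies with

$$D(\tau,\rho)=C\min\{\rho,\ \rho^2\tau^{1-2k}\}.$$

Recalling Lemma 3.2, we have on $Q$

$$-C\varepsilon\le V-V^\varepsilon\le C\sum_{j=1}^N\min\{\sqrt{\varepsilon\tau_j},\ \varepsilon\tau_j^{2-2k}\}+C\varepsilon .$$

For $k=1$ the sum is at most $N\varepsilon$. For $k\ge2$, use the first term of the minimum when $\tau_j\le\varepsilon^{1/(4k-3)}$, and the second otherwise. This gives two geometric sums, each bounded by $C\varepsilon^{(2k-1)/(4k-3)}$. □

Example 3.6 shows that the restriction to $\Omega$ cannot be removed. We now show that the rates cannot be improved.

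**Example 4.5.** (i) *The case $k=1$.* This example is in the spirit of those in [7, 11]. Let $n\ge2$, $T=2$ and $y'=u$ with $|u|\le1$. Put $g(x)=-|x|$ for $|x|\ge1$, and $g(x)=-(1+|x|^2)/2$ otherwise. Then $V(0,0)=-2$ and $(0,0)\in\Omega$.

Let $r(x)=(|x|^2+\varepsilon^2)^{1/2}$ and use the feedback $u=\nabla r(X)$. With $a=\varepsilon/r(X)$, the drift of $r(X)$ in Itô's formula is

$$1+(n-1)a-a^2+a^3\ge1+\tfrac34a .$$

Since $\mathbb E\,r(X(s))\le C(\varepsilon+s)$, Jensen's inequality gives $\mathbb E\,r(X(2))\ge\varepsilon+2+c\varepsilon|\log\varepsilon|$. As $g\le\varepsilon-r$, we conclude that

$$(V-V^\varepsilon)(0,0)\ge c\varepsilon|\log\varepsilon| .$$

Here $\omega(0,0;\sigma)\le C\sigma^2$ by Theorem 4.3. So some logarithmic correction is also necessary in Theorem 3.4.

(ii) *The case $k\ge2$.* Let $T=1$, and consider in $\mathbb R^{k+1}$ the system

$$x_0'=v,\qquad x_l'=x_{l+1}\quad(1\le l<k),\qquad x_k'=u,\qquad u^2/2\le v\le1 .$$

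On $\Gamma=\{p_0>0,\ p_k^2<2p_0^2\}$ the Hamiltonian is $p_k^2/(2p_0)-\sum_{l=1}^{k-1}p_lx_{l+1}$. For $p_0=1$ we have $\xi_k^{(l)}(0)=(-1)^lp_{k-l+1}$ for $1\le l\le k$, so (H2)(ii) holds.

Write $\hat x=(x_1,\dots,x_k)$. Define $q(s)\in\mathbb R^k$ by $q_k=s^{k-1}$ and $q_{l-1}=-q_l'$. Then $|q|\ge1$, and $(q\cdot\hat x)'=s^{k-1}u$ along trajectories. Put $\beta=1/(2k-1)$ and

$$g(x)=x_0-\phi(q(1)\cdot\hat x),$$

where $\phi$ is smooth and $|\sigma|\le\phi(\sigma)\le\max\{|\sigma|,\beta/4\}$.

Starting from the origin, a control with $\int_0^1s^{k-1}u\,ds=\sigma$ costs at least $\sigma^2/(2\beta)-\phi(\sigma)$. Hence $V(0,0)=-\beta/2$, and the optimal controls are $u=\pm s^{k-1}$, $v=u^2/2$. Their dual arcs $(1,\mp q)$ stay in $\Gamma$, so $(0,0)\in\Omega$.

Using the same controls from time $s$ gives

$$V(s,x)\le x_0-|q(s)\cdot\hat x|-\tfrac\beta2(1-s^{2k-1}).$$

The origin is reachable at every time, so $\delta(0,0;s,\rho)\ge c\rho-Cs^{2k-1}$. Apply Lemma 3.2 with $\rho=e^{-KT}\sqrt{\varepsilon s}$ and with $s$ a small multiple of $\varepsilon^{1/(4k-3)}$. For small $\varepsilon$ we get

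$$(V-V^\varepsilon)(0,0)\ge c\,\varepsilon^{\frac{2k-1}{4k-3}} .$$

(iii) *The Heisenberg group.* In Example 4.1(ii) take $T=1$, $f_1=(1,0,-x_2/2)$ and $f_2=(0,1,x_1/2)$. The sub-Riemannian distance $d_0$ from the origin is smooth off the vertical axis, and its horizontal gradient has length one there. The curves

$$y_1(s)=(s,0,0),\qquad y_2(s)=\big(\sin s,\ 1-\cos s,\ (s-\sin s)/2\big)$$

are unit speed minimizing geodesics on $[0,1]$; see [1].

Let $g=-\chi d_0$, where $\chi$ is smooth with compact support off the axis, $0\le\chi\le1$, and $\chi=1$ exactly at $y_1(1)$ and $y_2(1)$. Then $V(0,0)=-1$, both curves are optimal, and $(0,0)\in\Omega$. Their dual arcs satisfy $p_1(0)\ne p_2(0)$, by uniqueness for (4.1).

The second component of $p_2(0)$ vanishes, so $p_2(s)\cdot(y_1(s)-y_2(s))=O(s^3)$. By (2.1),

$$V(s,y_1(s)+w)\le-1+\min\{p_1(s)\cdot w,\ p_2(s)\cdot w\}+C(s^3+|w|^2).$$

By (3.5), $\delta(0,0;s,\rho)\ge c\rho-C(s^3+\rho^2)$ for small $s$. As in (ii), it follows that $(V-V^\varepsilon)(0,0)\ge c\varepsilon^{3/5}$ for small $\varepsilon$.

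## 5. Difference schemes

The upper estimates above use the noise only through Lemma 3.3 and the inequality $V^\varepsilon\le V+C\varepsilon$. They therefore extend to Markov chain approximations [14].

Let $f$ be bounded and let $0<h\le1/2$. On a countable grid in $\mathbb R^n$, let $\mu_{x,u}$ be probability measures with barycenter $x+hf(x,u)$ and support in the closed ball $B(x,K'h)$, where $K'$ does not depend on $h$. At the grid points and at the times $T,T-h,T-2h,\dots$ define

$$W^h(T,\cdot)=g,\qquad W^h(t,x)=\inf_{u\in U}\int W^h(t+h,\cdot)\,d\mu_{x,u}.$$

This includes the semi-Lagrangian scheme with multilinear interpolation on a mesh of size $O(h)$. It also includes the upwind scheme with mesh $\ell h$, where $\ell\ge\sup\sum_i|f\cdot e_i|$. In that scheme $\mu_{x,u}$ gives mass $(f\cdot e_i)^\pm/\ell$ to $x\pm\ell he_i$ and the remaining mass to $x$. For the eikonal Hamiltonian this is the discretization of Rouy and Tourin [18].

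**Theorem 5.1.** *Assume (H1) and let $f$ be bounded. At every node with $t<T$,*

$$|W^h-V|(t,x)\le\omega(t,x;C\sqrt h\,|\log h|)+Ch|\log h| ,$$

*where $C$ depends on $n,K,K',T$ and $\sup|f|$. If (H2) also holds, then at the nodes in any compact subset of $\Omega$ the error is $O(h|\log h|)$ for $k=1$ and $O(h^{(2k-1)/(4k-3)})$ for $k\ge2$.*

*Proof.* Since $f(x,U)$ is convex, an optimal trajectory from $(t,x)$ satisfies $y(t+h)=x+hf(x,\bar u)+O(h^2)$ for some $\bar u\in U$. By (2.1),

$$\int V(t+h,\cdot)\,d\mu_{x,\bar u}\le V(t,x)+Ch^2 .$$

Induction gives $W^h\le V+Ch$. It remains to prove Lemma 3.3 with $h$ and $W^h$ in place of $\varepsilon$ and $V^\varepsilon$, for a suitable $C_0$.

Choose a feedback which is optimal up to $h^2$ at every node. Let $X_i$ and $u_i$ be the resulting states and controls at the times $t_i=t+ih$, with $X_0=x$. The expected final cost is at most $W^h(t,x)+Th$. The vectors

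$$\eta_i=X_{i+1}-X_i-hf(X_i,u_i)$$

are martingale differences bounded by $Ch$. Let $u=u_i$ on $[t_i,t_{i+1}[$, and let $w$ jump by $\eta_i$ at $t_{i+1}$. The discrete Gronwall inequality gives $|X_i-Y^w(t_i)|\le Ch$, and Doob's inequality gives $\mathbb E\|w\|^2\le Ch$.

Let $\mathcal F_j$ be generated by the $X_i$ with $t_i\le s_j$. Set $Z_j=0$ if $\tau_j<h$, and otherwise

$$Z_j=\sum_{s_j<t_{i+1}\le s_{j-1}}M(s_j)M(t_{i+1})^{-1}\eta_i .$$

Property (a) is clear. At most $\max\{2,T\}$ jumps of $w$ are omitted, so (c) follows from Lemma 2.3 and (2.2).

For (b), we first show that a centered random vector $\eta$ with $|\eta|\le r$ satisfies $\eta\preceq C_1rG$, with $C_1=C_1(n)\ge1$. It suffices to test convex functions $\psi\ge0$ with $\psi(0)=0$. For $|z|\le r$, the value $\psi(z)$ is at most the average of $\psi$ on $B(z,r)$. Hence

$$\psi(z)\le C_1\mathbb E\psi(rG)\le\mathbb E\psi(C_1rG),$$

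which proves the assertion.

The sum $Z_j$ has at most $2\tau_j/h$ terms. Each is centered conditionally on the past and is bounded by $Ch$. Replacing them by independent Gaussian vectors one at a time, starting from the last, gives $Z_j\preceq C_0\sqrt{h\tau_j}\,G$ conditionally on $\mathcal F_j$.

The proofs of the upper estimates in Theorem 3.4, Proposition 3.7 and Theorem 4.4 now apply without change. □
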